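\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{nnthm}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
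\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Power Sums of Random Polynomials]{Power Sums of Random Polynomials:\\ Decomposition up to the Tensor Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Power-sum decomposition asks for forms $p_1,\dots,p_m$ of degree $k$ in $n$ variables, given only $\sum_i p_i^d$. The case $k=1$ is symmetric tensor decomposition, and the case $k=2$ is the moment problem for mixtures of centered Gaussians. Even for random components, earlier polynomial-time algorithms handle only about $n$ cubes of quadratics, and for larger $k$ the exponent of their bound on $m$ does not grow with $k$. We give a polynomial-time algorithm that decomposes a sum of up to $n^{kd/2-\eps}$ $d$-th powers of Gaussian random forms, for all fixed $k\ge1$, $d\ge3$ and $\eps>0$. It tolerates arbitrary inverse-polynomial noise, and on exact input it reaches any accuracy. For random components, this answers two questions of Bafna, Hsieh, Kothari and Xu. Any larger exponent would break the conjectured computational threshold for random tensor decomposition. As an application, mixtures of $n^{3-\eps}$ overlapping Gaussians with random covariances can be learned from empirical moments of order at most six.
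\end{abstract}

\maketitle

\section{Introduction}

Power-sum decomposition is a basic inverse problem in unsupervised learning. One observes a sum of $d$-th powers of unknown polynomials and must recover the summands. Powers of linear forms arise as moments of many latent variable models. Powers of quadratic forms arise as moments of Gaussian mixtures with different covariances. Powers of forms of higher degree describe polynomial networks and a well-studied class of arithmetic circuits.

In this work, we ask how many random components can be recovered in polynomial time. Forms of degree $k$ in $n$ variables make up a space of dimension about $n^k$, and random $d$-way tensors in dimension $D$ are believed to be efficiently decomposable up to rank about $D^{d/2}$. One could therefore hope for $n^{kd/2}$ components. The known algorithms stop far short of this: for cubes of quadratics they reach about $n$ components, against $n^3$.

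The obstacle is that multiplying polynomials forgets which variables came from which factor. A sum of cubes of quadratics is an average of fifteen tensors of equal norm, and only one of them is the low-rank three-way tensor that we would like to decompose. We show that this loss of information costs nothing in the exponent.

\subsection{Power Sums of Forms}

We identify a form of degree $k$ with a symmetric $k$-way tensor, and we write $N=n^k$. A power sum is
\begin{equation}\label{eq:P}
  P=\sum_{i=1}^m p_i^d=\sum_{i=1}^m\sym\bigl(p_i^{\otimes d}\bigr),
\end{equation}
where $\sym$ averages over all permutations of the $kd$ modes. We call it \emph{random} if the $p_i$ have independent centered Gaussian coefficients, up to unknown bounded scale factors; see Definition~\ref{def:model}. The components can be recovered only up to order, and up to sign when $d$ is even. We assume $d\ge3$, since the terms of a sum of squares can be mixed by any orthogonal matrix.

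\subsection{Decomposing Random Power Sums}

Our main result is the following.

\begin{nnthm}[Preview of Theorem~\ref{thm:main}]
Fix $k\ge1$, $d\ge3$ and $\eps>0$. A random power sum with
\[
  m\le n^{kd/2-\eps}
\]
components can be decomposed to accuracy $\zeta$ in time $\poly(n,\log(1/\zeta))$, with high probability. An arbitrary input error of norm at most $n^{-C}$ causes an output error that is larger by at most a constant factor.
\end{nnthm}

The table compares this with the best earlier bounds that we know of, omitting logarithmic factors.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
 & \citet{BHKX22} & This work\\ \hline
$k=2$, $d=3$ & $n$ & $n^{3-\eps}$\\
$k=2$, larger $d$ & $n^{2d/9}$ & $n^{d-\eps}$\\
large $k$ & $n^{2d/15}$ & $n^{kd/2-\eps}$
\end{tabular}
\end{center}

\citet{BHKX22} asked whether their bound for cubes of quadratics can be raised to $n^2$, or whether the problem becomes hard beyond $n$. They also asked whether an efficient algorithm can reach $m=n^{f(k)d}$ with $f(k)\to\infty$. We answer both questions for random components, which is the setting of their guarantee under inverse-polynomial noise. On exact input their algorithm also handles generic components, and we make no claim about that case.

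The exponent $kd/2$ cannot be increased unless random tensors can be decomposed beyond rank $D^{d/2}$ (Proposition~\ref{prop:hard}).

\subsection{Applications to Gaussian Mixtures}

Up to a constant, the moment of order $2d$ of $\cN(0,\Sigma)$ is the form $(z^\top\Sigma z)^d$. Our theorem therefore gives a method of moments for mixtures whose components differ only in their covariances.

\begin{nnthm}[Preview of Theorem~\ref{thm:gmm}]
Consider a mixture of $m\le n^{d-\eps}$ centered Gaussians with comparable weights, whose covariances are small random perturbations of the identity. Its weights and covariances can be learned in polynomial time from empirical moments of order at most $2d$.
\end{nnthm}

For $d=3$, the number of components may far exceed the dimension of the space of covariance matrices. The perturbations may be polynomially small, in which case the samples cannot be clustered.

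\subsection{Approach and Tools}

We first contract a constant number of copies of $P$ along the edges of an expander. Each contracted index is confined to its own block of variables, so very few Gaussian pairings survive, however the symmetrization has regrouped the indices. The result is a three-way tensor in which a tensor power of each component splits off as an approximate direct summand (Theorem~\ref{thm:lift}).

We then find these summands by multiplying spectral filters of random slices (Proposition~\ref{prop:filter}). This step assumes nothing about the rest of the tensor. For that reason, a second-moment calculation is all that we need to know about the network.

Finally, a projected Newton-type iteration converges from these estimates to the exact components (Proposition~\ref{prop:refine}).

\subsection{Related Work}

Most algorithms for power sums are linear-algebraic and work with spaces of partial derivatives. \citet{GHK15} learn smoothed mixtures of $O(\sqrt n)$ Gaussians from moments of order at most six. \citet{GKS20} decompose any polynomial number of nondegenerate components from exact input, provided that $d$ is a large constant. \citet{BHKX22}, the work closest to ours, improve this approach to obtain the bounds in the table. \citet{CGKMS24} develop a noise-tolerant framework whose smoothed analysis rests on conjectured singular value bounds. The corrected paper of \citet{BEGSSV} explains that a smoothed guarantee for the algorithm of \citet{BHKX22} has not been established. A semidefinite method that uses the second and third power sums is due to \citet{TB23a}. Uniqueness holds far beyond the reach of these algorithms: sixth moments identify generic mixtures of order $n^4$ Gaussians \citep{TB23b}.

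\citet{PKK22} express inner products of Gaussian moment tensors through traces of products of the covariances. Their formula is the exact version of our Lemma~\ref{lem:basic}(D) for $k=2$. We also use their debiased moment estimator in Section~\ref{sec:gmm}.

\subsubsection{Parallels with Tensor Decomposition}

For $k=1$ and $d=3$, rank $n^{3/2}$ is reached in polynomial time, up to logarithmic factors, by \citet{MSS16} and by \citet{DDLST22}. We borrow several ideas from this literature. Contracting copies of the input to obtain a tensor of higher order appears in \citet{HSSS16}, \citet{MW19} and \citet{DDLST22}. \citet{Wein23} contracts along an expander to estimate the largest component of a random tensor by a polynomial of logarithmic degree. Our blocks of variables are a form of color coding \citep{AYZ95}. Diagonalizing slices goes back at least to \citet{LRA93}. Controlling the spectral norm of the iterates during local refinement is an idea of \citet{AGJ15}.

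\section{Preliminaries}

Throughout, $k\ge1$, $d\ge3$, $\eps\in(0,\frac12]$ and $\Lambda\ge1$ are fixed, $n$ is large, and
\begin{equation}\label{eq:params}
  N=n^k,\qquad m\le N^{d/2-\eps},\qquad \tau=\frac{\eps}{20d},\qquad \eta=N^{-1/4+5\tau}.
\end{equation}
This $\eps$ differs from the one in the introduction by a factor of $k$. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $k,d,\eps,\Lambda$ and may change between occurrences.

\subsection{Symmetric tensors and forms}

Let $\cT^r=(\R^n)^{\otimes r}$, and let $\cS^r$ be its subspace of symmetric tensors. The norm $\|\cdot\|$ is always the Euclidean (Frobenius) norm, and $\|\cdot\|_\op$ is the operator norm. We write $[x_i]$ for the matrix whose columns are the vectorized tensors $x_1,\dots,x_m$.

The map $\sym$ is the orthogonal projection onto $\cS^r$. A tensor $U\in\cS^r$ corresponds to the form $z\mapsto\ip{U}{z^{\otimes r}}$, and the product of two forms corresponds to $\sym(U\otimes V)$.

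\begin{lemma}[Bombieri's inequality, \citealp{BBEM90}]\label{lem:bombieri}
If $U\in\cS^r$ and $V\in\cS^s$, then $\|\sym(U\otimes V)\|\ge\binom{r+s}{r}^{-1/2}\|U\|\|V\|$.
\end{lemma}

A \emph{grouping} is a partition of $kd$ modes into $d$ groups of size $k$. There are $1/c_0$ groupings, where
\[
  c_0=d!\,(k!)^d/(kd)!.
\]
For $a\in\cS^k$, the tensor $\sym(a^{\otimes d})$ is the average, over all groupings, of the tensor that places a copy of $a$ on each group.

A \emph{network} is a product of tensors in which some pairs of modes are joined by \emph{wires}, with summation over the index on each wire. Contracting two tensors along all their common wires is a matrix product. Induction gives the following bound, which also holds when indices are restricted to subsets of $[n]$.

\begin{lemma}\label{lem:network}
If no wire joins a tensor to itself, then the norm of a network is at most the product of the norms of its tensors.
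\end{lemma}

\subsection{Random forms and concentration}

\begin{definition}[Random power sum]\label{def:model}
A \emph{random form} is a tensor $a\in\cS^k$ whose entries $a(\alpha)$, $\alpha_1\le\dots\le\alpha_k$, are independent centered Gaussians. The variance is $1/N$ if $\alpha_1,\dots,\alpha_k$ are distinct, and at most $\Lambda/N$ otherwise. A \emph{random power sum} is the tensor \eqref{eq:P} with $p_i=\sigma_ia_i$, where the $a_i$ are i.i.d.\ random forms and the $\sigma_i\in[1/\Lambda,\Lambda]$ are unknown deterministic scales.
\end{definition}

After rescaling, this covers both i.i.d.\ Gaussian monomial coefficients and the standard Gaussian distribution on $\cS^k$.

We write $X\prec Y$ if, for all fixed $\gamma,\gamma'>0$ and all large $n$, we have $\Pr(X>n^\gamma Y)\le n^{-\gamma'}$. Such bounds will be uniform in the component indices, so they hold for all indices at once. We use two standard inequalities.

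\begin{lemma}[Hypercontractivity, {\citealp[Chs.~5--6]{Janson97}}]\label{lem:hyper}
If $Z$ is a vector of polynomials of bounded degree in Gaussian variables, then $\|Z\|\prec(\E\|Z\|^2)^{1/2}$. If $Z$ is scalar, has degree at most $d$ and satisfies $\E Z^2\le1$, then $\E\exp(c|Z|^{2/d})\le2$.
\end{lemma}

\begin{lemma}[Matrix Chernoff bound, \citealp{Tropp12}]\label{lem:chernoff}
For independent positive semidefinite $D\times D$ matrices $Y_j$ and all $R,t>0$,
\[
 \Pr\Bigl(\max_j\|Y_j\|_\op\le R\ \text{ and }\ \bigl\|\textstyle\sum_jY_j\bigr\|_\op>6\bigl\|\sum_j\E Y_j\bigr\|_\op+tR\Bigr)\le D2^{-t}.
\]
\end{lemma}

This is the usual bound applied to $Y_j\mathbf 1\{\|Y_j\|_\op\le R\}$. We always take $t=\log^2n$. The next two lemmas are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:basic}
Let $a,a'$ be independent random forms.
\begin{itemize}
\item[(A)] $\max_\alpha|a(\alpha)|\prec N^{-1/2}$ and $\bigl|\|a\|^2-1\bigr|\prec n^{-1/2}$.
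\item[(B)] For $1\le t\le k$, the contraction of $a$ with $a'$ along $t$ wires has norm $\prec n^{-1/2}$. In particular, $|\ip{a}{a'}|\prec n^{-1/2}$.
\item[(C)] For $1\le t<k$, the $n^t\times n^{k-t}$ unfolding of $a$ has operator norm $\prec n^{-1/2}$.
\item[(D)] $\displaystyle\sup_{u\in\cS^k,\ \|u\|=1}\bigl|\ip{\sym(a^{\otimes d})}{u^{\otimes d}}-c_0\ip{a}{u}^d\bigr|\prec n^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{example}
For symmetric matrices $A,U$, put $t_j=\trace((AU)^j)$. The formula of \citet{PKK22} gives
\[
  \ip{\sym(A^{\otimes3})}{U^{\otimes3}}=\tfrac1{15}\bigl(t_1^3+6t_1t_2+8t_3\bigr).
\]
If $\|A\|_\op$ is small and $\|A\|,\|U\|$ are bounded, then only $t_1^3=\ip AU^3$ matters.
\end{example}

\subsection{Gaussian networks and loops}

Fix a partition of $[n]$ into \emph{blocks}. Consider a network with a bounded, even number of \emph{factors}, in which every mode is attached to a wire. Each factor has a \emph{label} $j\in[m]$ and stands for $a_j$. The index on each wire runs over one prescribed block.

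A \emph{matching} divides the factors into pairs and identifies the $k$ wire ends at one factor of each pair with the $k$ wire ends at the other. This chains the wires into loops. The matching is \emph{admissible} if paired factors have equal labels and all wires in a loop have the same block. A wire is \emph{trivial} if it forms a loop by itself. In that case, the factors at its two ends are paired.

\begin{lemma}\label{lem:wick}
The expected value of the network is $O(\sum n^{-z/2})$. The sum is over admissible matchings, and $z$ is the number of nontrivial wires.
\end{lemma}

\subsection{Removing repeated coefficients}

Some entries of $a^{\otimes s}$ use the same coefficient of $a$ twice. They carry little of the norm, but they add up coherently over the components, so we discard them.

\begin{definition}[Mask]
The projection $\Pi$ on $\cT^r$ sets an entry to zero if its index contains $k$ disjoint pairs of positions with equal values in each pair. It keeps all other entries.
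\end{definition}

The mask commutes with $\sym$, is the identity on $\cT^k$, and satisfies
\begin{equation}\label{eq:mask}
  \Pi(U\otimes V)=\Pi\bigl((\Pi U)\otimes V\bigr).
\end{equation}

\begin{lemma}\label{lem:mask}
Let $a$ be a random form.
\begin{itemize}
\item[(A)] If $1\le s\le d$ and $Q\in\cT^{ks}$, then $\E\ip{\Pi Q}{a^{\otimes s}}^2\le CN^{-s}\|Q\|^2$.
\item[(B)] $\displaystyle\sup_{h\in\cS^k,\ \|h\|=1}\bigl\|(I-\Pi)(a^{\otimes(d-1)}\otimes h)\bigr\|\prec n^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
An entry of $a^{\otimes s}$ that is kept by $\Pi$ is a product of $s$ distinct independent centered variables. Its variance is at most $(\Lambda/N)^s$. Two such entries are uncorrelated unless their indices are rearrangements of each other. This proves (A).

For (B), fix the last $k$ indices. The pairs in a discarded index occupy $2k$ positions, so one of them involves one of the first $k(d-1)$ positions. There are $O(N^{d-1}/n)$ such indices. Now apply the entrywise bound of Lemma~\ref{lem:basic}(A), and sum over the last $k$ indices.
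\end{proof}

\section{Lifting a Power Sum}

Our first goal is a tensor that acts like a weighted sum of the tensors $a_i^{\otimes L}$, for a large constant $L$. We set $\ell=2d$ and $L=3\ell$.

\subsection{Network formulation of the lift}

The network is built on a graph that is expensive to cut into many parts. We defer its construction to Appendix~\ref{app:graph}.

\begin{lemma}\label{lem:graph}
There is a connected simple graph $G=(V,E)$, depending only on $d$ and $\eps$, with the following properties.
\begin{itemize}
\item[(A)] It has $L$ pairwise nonadjacent vertices of degree $d-1$, called \emph{ports}. All other vertices have degree $d$.
\item[(B)] For every partition of $V$ into $r\ge2$ nonempty parts, at least $(\frac d2-\eps)(r-1)+\frac12$ edges join different parts.
\end{itemize}
\end{lemma}

Put $v=|V|$. Replace each edge by a \emph{bundle} of $k$ inner wires, and give each port one more bundle of $k$ open wires. Every vertex then meets $d$ bundles. Partition $[n]$ into $k(|E|+L)$ blocks whose sizes differ by at most one.

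\begin{definition}[Lift]\label{def:lift}
Let $\alpha\in[n]^{kL}$ assign indices to the open wires. Give the inner wires, in a fixed order, the first $k|E|$ blocks that contain no entry of $\alpha$, one block per wire. For tensors $Q_x\in\cS^{kd}$, $x\in V$, define
\[
  \cG\bigl((Q_x)_{x\in V}\bigr)(\alpha)=N^{|E|}\avg_{\xi}\ \prod_{x\in V}Q_x(\text{indices on the wires at }x),
\]
where $\xi$ ranges over all ways to give each inner wire an index from its block. This is a tensor in $(\cS^k)^{\otimes L}$. The \emph{lift} $T$ of $P$ is the average of $c_0^{-v}\cG(P,\dots,P)$ over the $L!$ orderings of the ports.
\end{definition}

We regard $T$ as a symmetric three-way tensor on $\cH=(\cS^k)^{\otimes\ell}$. For $g\in\cH$, we write $T(g)$ for the symmetric matrix obtained by contracting one of its three modes with $g$. Since $G$ is fixed, $T$ can be computed in polynomial time. Note that $N^{|E|}\avg_\xi$ equals $O(1)$ times $\sum_\xi$.

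\subsection{Components as approximate direct summands}

Define
\[
  \bar a_i=a_i/\|a_i\|,\qquad b_i=\bar a_i^{\otimes\ell},\qquad \lambda_i=\sigma_i^{dv}\|a_i\|^L .
\]

\begin{theorem}\label{thm:lift}
For every $i$, we have $\|T(b_i)-\lambda_ib_ib_i^\top\|\prec N^{-1/4}$.
\end{theorem}

\begin{proof}
Take $i=1$, and write $P=P_1+P'$ with $P_1=\sym(p_1^{\otimes d})$. For $U\subseteq V$, let $T_U$ be $c_0^{-v}\cG$ evaluated with $P'$ at the vertices of $U$ and $P_1$ at the others. By multilinearity and Lemma~\ref{lem:hyper}, it suffices to show, for each ordering of the ports, that
\begin{align}
  \|T_\emptyset-\sigma_1^{dv}a_1^{\otimes L}\|&\prec N^{-1/2},\label{eq:self}\\
  \E\|T_U(a_1^{\otimes\ell})\|^2&=O(N^{-1/2})\qquad\text{for }U\ne\emptyset.\label{eq:cross}
\end{align}

By the triangle inequality, we may restrict every open wire to a single block, since there are $O(1)$ ways to do so. This fixes the blocks of the inner wires. In the same way, we may expand each symmetrization and fix one grouping at each vertex. The squared norm of the resulting tensor is a network on $G$ and a second copy $G'$, whose remaining open wires are joined. The block of an inner wire of $G$ occurs on just one other wire, its \emph{twin} in $G'$. Hence, in an admissible matching,
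\begin{equation}\label{eq:twin}
  \text{a nontrivial inner wire forms a loop of length two with its twin.}
\end{equation}

\emph{Proof of \eqref{eq:self}.} Suppose first that the groups at every vertex are its bundles. The resulting term is $\sigma_1^{dv}\bigl(\prod_{e\in E}\chi_e\bigr)a_1^{\otimes L}$, restricted to the chosen blocks. Here $\chi_e$ is the average of $Na_1(\beta)^2$ as $\beta$ runs over the product of the $k$ distinct blocks of $e$. It is an average of $\Theta(N)$ independent squared standard Gaussians, so $|\chi_e-1|\prec N^{-1/2}$.

In every other term, some vertex $x$ has at least two bundles that are not groups. At most one of them is open, so one belongs to an edge $e=xy$. We claim that no wire of $e$ is trivial in an admissible matching. If one were, the groups containing it at $x$ and at $y$ would be paired, and would therefore carry the same blocks. The group at $x$ contains a wire outside $e$. If that wire is inner, its block does not occur at $y$, because $G$ is simple. If it is open, its block does not occur at $y$, because $y$ is then not a port. This proves the claim.

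By \eqref{eq:twin}, we get $z\ge2k$. The term thus has second moment $O(1/N)$ by Lemma~\ref{lem:wick}, and \eqref{eq:self} follows from Lemma~\ref{lem:hyper}.

\emph{Proof of \eqref{eq:cross}.} Now $\ell$ ports of each copy are attached to external factors $a_1$. Let $U'$ be the copy of $U$ in $G'$. Expanding $P'$ gives each vertex of $U\cup U'$ a label in $\{2,\dots,m\}$. All other labels are $1$, and the scales contribute a bounded factor. There are $O(1)$ matchings, so we fix one and sum over the labelings for which it is admissible.

Link two vertices, or external factors, if they carry paired factors. Call the resulting connected components \emph{clusters}. Labels must be constant on clusters. We may therefore assume that each cluster is either contained in $U\cup U'$, in which case we call it \emph{free}, or disjoint from it. If there are $s$ free clusters, the matching contributes $O(m^sn^{-z/2})$.

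The clusters partition the vertices of $G$ into $r$ parts. Let $X$ be the number of edges of $G$ between different parts. Their wires and the twins of those wires are nontrivial, so $z\ge2kX$. By Lemma~\ref{lem:graph}(B),
\begin{equation}\label{eq:cut}
  m^{r-1}N^{-X}\le N^{-1/2}\qquad\text{if }r\ge2 .
\end{equation}

Suppose that $G'$ meets at least two clusters. Since $G'$ is connected, each of them contains an endpoint of an edge of $G'$ that joins different clusters. By \eqref{eq:twin}, this endpoint is linked to a vertex of $G$. Thus either $G'$ lies in a single cluster, or every cluster that meets $G'$ also meets $G$.

If $U\ne V$, then both copies meet a free cluster and a cluster that is not free. Hence $r\ge2$ and $s\le r-1$, and \eqref{eq:cut} gives the required bound.

If $U=V$, then $s\le r+1$. All $2k\ell$ wires at the external factors join different clusters, so $z\ge2kX+2k\ell$. We have $m^{r-1}N^{-X}\le1$ for every $r\ge1$. The contribution is therefore $O(m^2N^{-\ell})=O(N^{-d})$.
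\end{proof}

\section{Locating the Components}

Theorem~\ref{thm:lift} describes $T$ only in the directions $b_i$. We now show that this is enough to produce a list containing all of them. We then use $P$ to remove the spurious entries from the list.

\subsection{Spectral filtering}\label{sec:filter}

Set $\nu=N^{-\tau}$ and $q=\lceil(\ell+2d)/\tau\rceil$, and define
\[
  \varphi_\theta(t)=\max\bigl\{0,\min\{1,\,2-|t-\theta|/\nu\}\bigr\}.
\]
This function is $1/\nu$-Lipschitz. It equals $1$ within distance $\nu$ of $\theta$, and it vanishes beyond distance $2\nu$.

Draw independent standard Gaussian vectors $g_1,\dots,g_q\in\cH$. For each $\theta\in(\nu\mathbb Z\cap[-n,n])^q$, form
\begin{equation}\label{eq:F}
  F_\theta=\varphi_{\theta_q}(T(g_q))\cdots\varphi_{\theta_1}(T(g_1)).
\end{equation}
If the largest singular value of $F_\theta$ is at least $3/4$ and the second is at most $1/4$, we call its top left singular vector a \emph{candidate}. Since $q$ is constant, there are polynomially many $\theta$.

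\begin{proposition}\label{prop:filter}
Let $T$ be any symmetric three-way tensor on $\cH$. Suppose that unit vectors $b_1,\dots,b_m$ and numbers $\lambda_i\in[1/C,C]$ satisfy
\[
  \|T(b_i)-\lambda_ib_ib_i^\top\|\le\delta:=N^{-1/4+\tau}.
\]
Put $\delta'=N^{-1/4+4\tau}$. With probability $1-O(1/n)$, the following hold for every $i$.
\begin{itemize}
\item[(A)] Every candidate $y$ is either within $\delta'$ of $\pm b_i$ or satisfies $|\ip y{b_i}|\le\delta'$.
\item[(B)] Some candidate is within $\delta'$ of $\pm b_i$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $i$ and drop it from the notation. Put $\Omega=I-bb^\top$ and $T^0=\lambda b^{\otimes3}+\Omega^{\otimes3}T$. Then
\[
  T-T^0=(I-\Omega^{\otimes3})(T-\lambda b^{\otimes3}),
\]
and the symmetry of $T$ gives $\|T-T^0\|\le\sqrt3\,\delta$. By Gaussian concentration, $\|T(g_j)-T^0(g_j)\|\le\delta\log n$ for all $j\le q$, except with probability $n^{-\omega(1)}$.

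For symmetric matrices $M,M'$, we have $\|\varphi_\theta(M)-\varphi_\theta(M')\|\le\|M-M'\|/\nu$. To see this, compare entries in the eigenbasis of $M$ on the left and that of $M'$ on the right. Define $F^0_\theta$ by \eqref{eq:F} with $T^0$ in place of $T$. All factors have operator norm at most one, so for every $\theta$,
\[
  \|F_\theta-F_\theta^0\|_\op\le q\delta\nu^{-1}\log n=o(\delta').
\]
If $F_\theta$ yields a candidate $y$, then the top singular value of $F^0_\theta$ is simple, with a gap of at least $1/3$. By the perturbation theorem of \citet{Wedin72}, the corresponding left singular vector is within $o(\delta')$ of $\pm y$. Since $F^0_\theta$ commutes with $bb^\top$, this singular vector is either $\pm b$ or orthogonal to $b$. This proves (A).

For (B), put $\gamma_j=\ip{g_j}b$. The matrix $T^0(g_j)$ is the direct sum of $\lambda\gamma_jbb^\top$ and an operator $M_j$ on $b^\perp$. The operator $M_j$ depends only on $\Omega g_j$, so it is independent of $\gamma_j$. Let $\theta_j$ be the point of $\nu\mathbb Z$ nearest to $\lambda\gamma_j$. It lies in $[-n,n]$, except with probability $n^{-\omega(1)}$. Then
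\[
  F^0_\theta=bb^\top\oplus W_q\cdots W_1,\qquad W_j=\varphi_{\theta_j}(M_j).
\]
For an eigenvalue $t$ of $M_j$, the value $\varphi_{\theta_j}(t)$ is nonzero only if $|\lambda\gamma_j-t|\le3\nu$. Given $M_j$, this has probability $O(\nu)$. Hence $\E W_j^2\preceq C\nu I$. The $W_j$ are independent, so
\[
  \E\|W_q\cdots W_1\|^2\le(C\nu)^q\dim\cH=O(N^{-2d}).
\]
Except with probability $O(N^{-2d})$, the product therefore has norm at most $1/8$. In that case $F_\theta$ yields a candidate within $\delta'$ of $\pm b$. A union bound over $i$ finishes the proof.
\end{proof}

\subsection{Inner products with powers of a test form}

For a unit form $u\in\cS^k$, define the score
\[
  f(u)=c_0^{-1}\ip{\Pi P}{u^{\otimes d}}.
\]
The candidates depend on $P$, so we need to control $f$ uniformly.

\begin{proposition}\label{prop:score}
With probability $1-O(1/n)$, for every unit $u\in\cS^k$ and every $i$,
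\[
  \bigl|f(u)-\ip{p_i}u^d\bigr|\le C\max_{j\ne i}|\ip{a_j}u|+n^{-c}.
\]
\end{proposition}

\begin{proof}
Write $f=\sum_j\psi_j$, where $\psi_j(u)=c_0^{-1}\ip{\Pi\sym(p_j^{\otimes d})}{u^{\otimes d}}$. For fixed $u$, Lemmas~\ref{lem:mask}(A) and~\ref{lem:hyper} give $\E\exp(cN|\psi_j(u)|^{2/d})\le2$. By independence, a fixed set $S$ of $\min\{m,N\}$ indices satisfies
\begin{equation}\label{eq:top}
  \sum_{j\in S}|\psi_j(u)|^{2/d}\le C_1\log n,
\end{equation}
except with probability $2^Nn^{-cC_1N}$. There are at most $m^N$ such sets, and the unit sphere has an $N^{-d}$-net with at most $(3N^d)^N$ points. For a large constant $C_1$, inequality \eqref{eq:top} thus holds for all sets and all net points, except with probability $O(1/n)$.

At a net point, the $j$-th largest of the values $|\psi_1(u)|,\dots,|\psi_m(u)|$ is then at most $(C_1\log n/\min\{j,N\})^{d/2}$. Put $j_0=\lceil n^{1/4}\rceil$. The sum of all but the $j_0$ largest values is
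\[
  O\bigl((\log n)^{d/2}(j_0^{1-d/2}+mN^{-d/2})\bigr)\le n^{-c}.
\]
By Lemma~\ref{lem:basic}(A), each $\psi_j$ is $O(1)$-Lipschitz on the sphere. So for every unit $u$ and every $i$, there is a set $I\ni i$ of at most $j_0+1$ indices with $\sum_{j\notin I}|\psi_j(u)|\le n^{-c}$.

By Lemmas~\ref{lem:basic}(D) and~\ref{lem:mask}(B), we have $|\psi_j(u)-\ip{p_j}u^d|\le n^{-1/3}$ for all $j$ and $u$. These errors sum to $O(n^{-1/12})$ over $I$. By Lemma~\ref{lem:basic}(B), distinct $a_j$ have inner products at most $n^{-1/3}$ in absolute value. The Gram matrix of $(a_j)_{j\in I}$ thus has operator norm at most $2$, which gives $\sum_{j\in I}\ip{a_j}u^2\le2$. Since $d\ge3$, it follows that
\[
  \sum_{j\in I\setminus\{i\}}|\ip{p_j}u|^d\le C\max_{j\ne i}|\ip{a_j}u|.\qedhere
\]
\end{proof}

\subsection{Initial estimates}\label{sec:init}

Let $\tilde P$ be the observed tensor, with lift $\tilde T$ and score $\tilde f$. For each candidate $y$ of $\tilde T$, view $y$ as a matrix in $\cS^k\otimes(\cS^k)^{\otimes(\ell-1)}$, and let $u$ be its top left singular vector. We \emph{store} $u$ if
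\begin{equation}\label{eq:tests}
  \min_\pm\|y\pm u^{\otimes\ell}\|\le N^{-1/8},\qquad |\tilde f(u)|\ge\tfrac12\Lambda^{-d},
\end{equation}
and $|\ip u{u'}|\le\frac12$ for every previously stored $u'$. If $\tilde f(u)<0$, we store $-u$ instead. For each stored $u_i$, we put $t_i=|\tilde f(u_i)|^{1/d}$.

\begin{proposition}\label{prop:init}
Suppose that $\|\tilde P-P\|\le N^{-dv}$. With probability $1-O(1/n)$, exactly $m$ forms are stored. After reordering, and after changing the signs of some $p_i$ if $d$ is even,
\begin{equation}\label{eq:init}
  \|t_iu_i-p_i\|\le n^{-c}\qquad\text{and}\qquad\dist(p_i,\R u_i)\le\eta/2\qquad\text{for all }i.
\end{equation}
\end{proposition}

\begin{proof}
We work on the events of Lemma~\ref{lem:basic}, Theorem~\ref{thm:lift} and Proposition~\ref{prop:score}. Since $\|P\|=O(m)$, Lemma~\ref{lem:network} gives
\[
  \|\tilde T-T\|=O(m^{v-1}N^{-dv})=O(1/N).
\]
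Hence Proposition~\ref{prop:filter} applies to $\tilde T$. Likewise, $|\tilde f-f|=O(1/N)$ on the unit sphere.

Suppose that $y$ is within $\delta'$ of $\pm b_i$. Then $u$ is within $O(\delta')$ of $\pm\bar a_i$, so it passes the first test in \eqref{eq:tests}. Also $|\ip u{a_j}|\le n^{-c}$ for $j\ne i$. Proposition~\ref{prop:score} gives $\tilde f(u)=(\pm\sigma_i)^d+O(n^{-c})$, so $u$ passes the second test as well.

Any other candidate has $|\ip y{b_j}|\le\delta'$ for all $j$. If it passes the first test, then $|\ip u{\bar a_j}|^\ell\le\delta'+N^{-1/8}$ for all $j$. Proposition~\ref{prop:score} gives $\tilde f(u)=O(n^{-c})$, so it fails the second.

The last condition for storing keeps exactly one form for each $i$. The estimate for $\tilde f(u)$ gives the scale, and also the sign when $d$ is odd. Finally, $\delta'=o(\eta)$.
\end{proof}

\section{Refining the Components}

For $x=(x_1,\dots,x_m)\in(\cS^k)^m$, the masked power sum and its Jacobian are
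\[
  \Phi(x)=\sum_{i=1}^m\Pi\sym(x_i^{\otimes d}),\qquad
  J_x(h)=d\sum_{i=1}^m\Pi\sym\bigl(x_i^{\otimes(d-1)}\otimes h_i\bigr).
\]
We write $p=(p_1,\dots,p_m)$ and $\|x\|^2=\sum_i\|x_i\|^2$. Our task is to solve $\Phi(x)=\Pi P$ near $p$.

\subsection{Conditioning of the Jacobian}

The next proof adapts the standard treatment of random matrices with independent columns \citep{Vershynin12}.

\begin{proposition}\label{prop:jacobian}
With probability $1-O(1/n)$, the following hold.
\begin{itemize}
\item[(A)] $\bigl\|[\Pi p_i^{\otimes s}]\bigr\|_\op\le\frac12N^\tau\bigl(1+\sqrt{m/N^s}\bigr)$ for $1\le s\le d-1$.
\item[(B)] $c\|h\|\le\|J_p(h)\|\le C\|h\|$ for all $h\in(\cS^k)^m$.
\end{itemize}
\end{proposition}

\begin{proof}
For (A), apply Lemma~\ref{lem:chernoff} to the matrices $(\Pi p_i^{\otimes s})(\Pi p_i^{\otimes s})^\top$. Their norms are $\prec1$, and their expectations have norm $O(N^{-s})$ by Lemma~\ref{lem:mask}(A).

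For (B), define $B_ih=\Pi\sym(a_i^{\otimes(d-1)}\otimes h)$ for $h\in\cS^k$, and put $B_S=[B_i]_{i\in S}$. The scales are bounded above and below, so it suffices to treat $B_{[m]}$. By Lemmas~\ref{lem:bombieri}, \ref{lem:basic}(A) and~\ref{lem:mask}(B), all singular values of every $B_i$ lie in $[c,C]$. It remains to show that the off-diagonal blocks of $B_{[m]}^\top B_{[m]}$ form a matrix of norm $o(1)$. We use two estimates:
\begin{equation}\label{eq:B}
  \|\E B_iB_i^\top\|_\op=O(N^{1-d}),\qquad \|B_i^\top B_j\|_\op\prec n^{-1/2}\quad(i\ne j).
\end{equation}

For the first, let $Q\in\cS^{kd}$. The entry of $B_i^\top Q$ at $\alpha\in[n]^k$ is $\ip{(\Pi Q)(\cdot,\alpha)}{a_i^{\otimes(d-1)}}$. Each slice $(\Pi Q)(\cdot,\alpha)$ is fixed by $\Pi$, so Lemma~\ref{lem:mask}(A) gives $\E\|B_i^\top Q\|^2\le CN^{1-d}\|Q\|^2$.

For the second, let $h,h'$ be unit forms. By Lemma~\ref{lem:mask}(B), dropping the mask changes $\ip{B_ih}{B_jh'}$ by $\prec n^{-1/2}$, uniformly in $h,h'$. What remains is an average of networks joining $a_i^{\otimes(d-1)}\otimes h$ to $a_j^{\otimes(d-1)}\otimes h'$. Since $k(d-1)>k$, each of them joins some copy of $a_i$ to some copy of $a_j$. Contract these two first, and apply Lemmas~\ref{lem:basic}(B) and~\ref{lem:network}.

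Now fix disjoint sets $S,S'\subseteq[m]$, and note that $mN^{1-d}\le n^{-1/2}$. We apply Lemma~\ref{lem:chernoff} three times, using \eqref{eq:B}:
\begin{align*}
 \|B_{S'}\|_\op^2&=\Bigl\|\sum_{j\in S'}B_jB_j^\top\Bigr\|_\op\prec1,\\
 \|B_i^\top B_{S'}\|_\op^2&=\Bigl\|\sum_{j\in S'}B_i^\top B_jB_j^\top B_i\Bigr\|_\op\prec n^{-1/2}\qquad(i\in S),\\
 \|B_S^\top B_{S'}\|_\op^2&=\Bigl\|\sum_{i\in S}B_{S'}^\top B_iB_i^\top B_{S'}\Bigr\|_\op\prec n^{-1/2}.
\end{align*}
In the second line we condition on $a_i$. In the third we condition on $(a_j)_{j\in S'}$; the first line then bounds the mean, and the second bounds the summands.

Finally, bisect $[m]$ recursively. The off-diagonal part is a sum of $\lceil\log_2m\rceil$ matrices, one for each level. The norm of each is the maximum of $\|B_S^\top B_{S'}\|_\op$ over the sibling pairs $S,S'$ at that level. The total norm is therefore $\prec n^{-1/4}$.
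\end{proof}

Both conclusions are unaffected by changing the signs of the $p_i$.

\subsection{Projected iteration}

If the errors in different components point in a common direction, the Jacobian can be far from $J_p$. A convex constraint rules this out. Put $\beta=N^\tau(1+\sqrt{m/N})$, and let $\cK$ be the set of $x\in(\cS^k)^m$ such that
\[
  \|[x_i]\|_\op\le\beta,\qquad \|x_i-t_iu_i\|\le\frac1{\log n},\qquad \dist(x_i,\R u_i)\le\eta\qquad\text{for all }i.
\]
Starting from any $x^0\in\cK$, we iterate
\begin{equation}\label{eq:iterate}
  x^{j+1}=\proj_\cK\Bigl(x^j-J_{x^0}^\dagger\bigl(\Phi(x^j)-\Pi\tilde P\bigr)\Bigr),
\end{equation}
where $\dagger$ denotes the pseudoinverse and $\proj_\cK$ is Euclidean projection.

\begin{proposition}\label{prop:refine}
Assume \eqref{eq:init} and the conclusions of Proposition~\ref{prop:jacobian}. Then $\cK$ contains the ball of radius $\eta/2$ about $p$, and
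\[
  \|x^{j+1}-p\|\le\tfrac12\|x^j-p\|+C\|\tilde P-P\|.
\]
\end{proposition}

\begin{proof}
The first assertion follows from \eqref{eq:init} and Proposition~\ref{prop:jacobian}(A) with $s=1$. We next show that
\begin{equation}\label{eq:close}
  \|J_x-J_p\|_\op=O(1/\log n)\qquad\text{for all }x\in\cK .
\end{equation}
Write $x_i=\mu_ip_i+e_i$ with $e_i\perp p_i$. The definition of $\cK$ and \eqref{eq:init} give
\[
  |\mu_i-1|=O(1/\log n),\qquad\|e_i\|=O(\eta),\qquad\|[e_i]\|_\op=O(\beta).
\]
Expand $x_i^{\otimes(d-1)}$ under $\sym$ by the binomial theorem, and let $s$ be the number of factors $\mu_ip_i$ in a term. The term $s=d-1$ is $h\mapsto J_p((\mu_i^{d-1}h_i)_i)$, which is within $O(1/\log n)$ of $J_p$.

For the other terms, we use
\[
  \Bigl\|\sum_iy_i\otimes y_i'\Bigr\|\le\|[y_i]\|_\op\Bigl(\sum_i\|y_i'\|^2\Bigr)^{1/2}.
\]
If $1\le s\le d-2$, then \eqref{eq:mask} lets us take $y_i=\Pi p_i^{\otimes s}$. Up to a constant, the term has operator norm at most
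\[
  N^\tau\bigl(1+\sqrt{m/N^s}\bigr)\eta^{d-1-s}
  \le N^{5d\tau}\bigl(N^{-1/4}+N^{(1-s)/4-\eps/2}\bigr)\le2N^{-\eps/4}.
\]
If $s=0$, take $y_i=e_i$. This gives $O(\beta\eta^{d-2})$, which is the bound just obtained for $s=1$. We have proved \eqref{eq:close}.

It follows that $J_{x^0}$ is injective and $\|J_{x^0}^\dagger\|_\op=O(1)$. For $x\in\cK$, we have $\Phi(x)-\Phi(p)=\bar J(x-p)$, where $\bar J$ is the average of the Jacobian over the segment from $p$ to $x$. This segment lies in $\cK$, so \eqref{eq:close} gives $\|I-J_{x^0}^\dagger\bar J\|_\op\le\frac12$. Since $\Phi(p)=\Pi P$, and projection onto $\cK$ does not increase the distance to $p$, the result follows.
\end{proof}

\section{The Algorithm and Computational Aspects}

\subsection{Recovery guarantee}

Algorithm~\ref{alg:main} collects the steps. Its parameters are set in \eqref{eq:params} and Section~\ref{sec:filter}.

\begin{algorithm}[ht]
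\caption{Decompose a random power sum.}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $\tilde P\in\cS^{kd}$ and an accuracy $\zeta$
\Statex \textbf{Output:} forms $\hat p_1,\dots,\hat p_m$
\State Compute the lift $\tilde T$ of $\tilde P$ (Definition~\ref{def:lift}).
\State Draw $g_1,\dots,g_q$, and list the candidates of $\tilde T$ (Section~\ref{sec:filter}).
\State Select the pairs $(u_i,t_i)$, and let $m$ be their number (Section~\ref{sec:init}).
\State Find a point $x^0\in\cK$.
\State Run $\lceil\log_2(2m/\zeta)\rceil$ steps of \eqref{eq:iterate}, and return the last iterate.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $k\ge1$, $d\ge3$, $\eps\in(0,\frac12]$ and $\Lambda\ge1$. There is a constant $C$ with the following property. Let $P$ be a random power sum with $m\le n^{k(d/2-\eps)}$ components. Let $\tilde P\in\cS^{kd}$ be any tensor, possibly depending on the components, with $\|\tilde P-P\|\le n^{-C}$. Let $\zeta\in(0,\frac12)$.

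With probability $1-O(1/n)$ over the components and its own random choices, Algorithm~\ref{alg:main} runs in time $\poly(n,\log(1/\zeta))$ and returns $m$ forms such that
\[
  \Bigl(\sum_{i=1}^m\|\hat p_i-p_i\|^2\Bigr)^{1/2}\le C\|\tilde P-P\|+\zeta,
\]
up to order, and up to signs if $d$ is even.
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:init}, \ref{prop:jacobian} and~\ref{prop:refine}. Since $\|x^0-p\|\le\sqrt m$, exact iteration ends with error at most $C\|\tilde P-P\|+\zeta/2$.

The first three steps consist of polynomially many arithmetic operations and spectral decompositions on arrays of polynomial size. All their tests have inverse-polynomial margins. The set $\cK$ is convex, has an efficient separation oracle, lies in a ball of radius $O(\sqrt m)$, and contains a ball of radius $\eta/2$. In time $\poly(n,\log(1/\zeta))$, the ellipsoid method therefore finds $x^0$, and finds a point of $\cK$ within $\zeta/4$ of each exact iterate \citep{GLS88}. By the contraction in Proposition~\ref{prop:refine}, these errors add at most $\zeta/2$.
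\end{proof}

The degree of the running time depends on $k$, $d$ and $\eps$, and it is large. We do not propose the algorithm for practical use.

\subsection{Optimality of the exponent}

\begin{proposition}\label{prop:hard}
Let $D=\binom{n+k-1}k$ and $\Lambda\ge k!$. Suppose that a polynomial-time algorithm decomposes random power sums with $m$ components. Then a polynomial-time algorithm recovers i.i.d.\ standard Gaussian vectors $z_1,\dots,z_m\in\R^D$ from $\sum_iz_i^{\otimes d}$, with the same relative accuracy and success probability.
\end{proposition}

\begin{proof}
Identify $\R^D$ isometrically with $\cS^k$, and put $a_i=\sqrt{k!/N}\,z_i$. If $\alpha$ has $M$ distinct rearrangements, then $a_i(\alpha)$ has variance $k!/(MN)$. So the $a_i$ are random forms. Rescaling and symmetrizing $\sum_iz_i^{\otimes d}$ produces their power sum.
\end{proof}

Reaching $m=N^{d/2+\eps}$ would thus decompose random tensors of rank at least $D^{d/2+\eps}$. No polynomial-time algorithm is known in that range. \citet{Wein23} proves that low-degree polynomials fail there in a closely related model, with sign vectors and one slightly larger component. This is evidence of hardness rather than an unconditional lower bound.

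\section{Gaussian Mixtures with Random Covariances}\label{sec:gmm}

We now take $k=2$, so that random forms are symmetric matrices $A_1,\dots,A_m$ of Frobenius norm close to one. Consider
\begin{equation}\label{eq:gmm}
  X\sim\sum_{i=1}^mw_i\,\cN(0,I+\rho A_i),
\end{equation}
where $\rho\in(0,1]$ and $m$ are known, and the unknown deterministic weights satisfy $1/\Lambda\le mw_i\le\Lambda$. By Lemma~\ref{lem:basic}(C), all covariances lie between $\frac12I$ and $2I$ with probability $1-O(1/n)$. We count the complementary event as a failure.

\begin{theorem}\label{thm:gmm}
Fix $d\ge3$, and let $m\le n^{d-2\eps}$ and $\zeta\in(0,\frac12)$. There is an algorithm that uses only empirical moments of \eqref{eq:gmm} of order at most $2d$, and takes $\poly(n,1/\rho,1/\zeta)$ samples and time. With probability $1-O(1/n)$, its output satisfies
\[
  \|\hat A_i-A_i\|\le\zeta\qquad\text{and}\qquad|\hat w_i-w_i|\le\zeta/m\qquad\text{for all }i,
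\]
up to order.
\end{theorem}

\begin{proof}
Define $H_r(x)\in\cS^r$ by
\[
  \sum_{r\ge0}\frac{\ip{H_r(x)}{z^{\otimes r}}}{r!}=\exp\bigl(z^\top x-\|z\|^2/2\bigr).
\]
The sample average of $H_r(X)$ is the debiased moment estimator of \citet{PKK22} for the covariance $I$. It is a linear function of the empirical moments of order at most $r$. The generating function has expectation $\sum_iw_i\exp(\rho z^\top A_iz/2)$, so
\[
  \E H_{2s}(X)=(2s-1)!!\,\rho^s\sum_{i=1}^mw_i\sym(A_i^{\otimes s}).
\]
Put $\sigma_i=(mw_i)^{1/d}$ and $p_i=\sigma_iA_i$. After multiplication by known scalars, the cases $s=d$ and $s=d-1$ give
\[
  P=\sum_{i=1}^m\sym(p_i^{\otimes d})\qquad\text{and}\qquad P^-=\sum_{i=1}^m\sigma_i\sym(p_i^{\otimes(d-1)}).
\]
We have $\E\|H_{2s}(X)\|^2\le\poly(n)$. By Chebyshev's inequality, for any constant $C'$, polynomially many samples estimate both tensors within $\zeta n^{-C'}$ with probability $1-O(1/n)$. Theorem~\ref{thm:main} then recovers the $p_i$ with error $O(\zeta n^{-C'})$.

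For a unit form $h$ and $\xi\in\R^m$, Proposition~\ref{prop:jacobian}(B) gives
\[
  c\|\xi\|\le\|J_p((\xi_ih)_i)\|\le d\,\Bigl\|\sum_i\xi_i\sym(p_i^{\otimes(d-1)})\Bigr\|.
\]
Hence a least-squares fit of the estimate of $P^-$ by the tensors $\sym(\hat p_i^{\otimes(d-1)})$ yields coefficients $\hat\sigma_i$ with error $O(m\zeta n^{-C'})$. Return $\hat A_i=\hat p_i/\hat\sigma_i$ and $\hat w_i=\hat\sigma_i^d/m$. If $d$ is even and $\hat p_i$ estimates $-p_i$, then $\hat\sigma_i$ estimates $-\sigma_i$, and both outputs are unchanged. Taking $C'$ large completes the proof.
\end{proof}

\section{Conclusions}

A power sum hides a low-rank tensor behind a symmetrization. We have shown that, for random components, it can nevertheless be decomposed up to the exponent that is conjectured to be optimal for the tensor itself. In particular, sixth moments suffice to learn nearly $n^3$ Gaussians with random covariances in polynomial time.

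Several questions remain. On the computational side, one would like a much smaller network, and a filter that avoids the search over $\theta$. It would also be useful to know whether direct minimization of $\|\Phi(x)-\Pi P\|$ succeeds from a random start. On the theoretical side, the loss $n^\eps$ may be replaceable by a polylogarithmic factor. Our proof also relies on the components being centered and independent. Whether substantially more than $n$ generic or smoothed cubes of quadratics can be decomposed efficiently is still open.

\appendix

\section{Supporting Lemmas and Deferred Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}

The first bound in (A) is a Gaussian tail bound. For the second, $\|a\|^2$ has mean $1+O(1/n)$ and variance $O(1/N)$, and Lemma~\ref{lem:hyper} applies.

The contraction in (B) has $n^{2(k-t)}$ entries, of the form $\sum_{\gamma\in[n]^t}a(\gamma,\alpha)a'(\gamma,\alpha')$. Two summands are uncorrelated unless their indices $\gamma$ are rearrangements of each other. Each entry thus has second moment $O(n^t/N^2)$. The total is $O(n^{-t})$, and Lemma~\ref{lem:hyper} applies again.

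For (C), fix unit tensors $y\in\cT^t$ and $y'\in\cT^{k-t}$. Then $\ip a{y\otimes y'}$ is a centered Gaussian of variance $O(1/N)$. Take a union bound over $\frac14$-nets of the two spheres, which have $\exp(O(n^{k-1}))$ points.

For (D), expand $\sym(a^{\otimes d})$ as an average over groupings. The grouping that agrees with the factors of $u^{\otimes d}$ contributes $c_0\ip au^d$. In any other grouping, some copy of $a$ shares exactly $t$ wires with some copy of $u$, where $1\le t<k$. By (C), their contraction has norm $\prec n^{-1/2}$, uniformly in $u$. Apply Lemma~\ref{lem:network} to the network that remains. \qed

\subsection{Proof of Lemma~\ref{lem:wick}}

The covariances satisfy
\[
  0\le\E\,a_j(\alpha)a_{j'}(\alpha')\le\frac\Lambda N\,\mathbf 1\{j=j'\}\sum_{\pi}\mathbf 1\{\alpha'=\alpha\circ\pi\},
\]
where $\pi$ runs over the permutations of $[k]$. By Wick's formula \citep[Thm.~1.28]{Janson97}, the expectation of a product of centered jointly Gaussian variables is the sum, over pairings, of the products of covariances.

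Suppose that there are $2r$ factors, and hence $kr$ wires. A matching forces the index to be constant on each loop. It contributes nothing unless it is admissible, and otherwise at most
\[
  (\Lambda/N)^r\,n^{\#\text{loops}}=\Lambda^r\prod_{\text{loops}}n^{1-\text{length}}.
\]
A loop of length $l\ge2$ has $1-l\le-l/2$, so the product is at most $n^{-z/2}$. \qed

\subsection{Proof of Lemma~\ref{lem:graph}}\label{app:graph}

Write $\partial Q$ for the number of edges leaving a vertex set $Q$. There is $\kappa=\kappa(d)>0$ such that a uniformly random $d$-regular graph on $v$ vertices, with $v$ even, satisfies $\partial Q\ge\kappa|Q|$ for all $|Q|\le v/2$, with probability tending to one \citep{Bollobas88}. For every fixed $R$, its girth exceeds $R$ with probability bounded away from zero \citep{Bollobas80}.

Put $r_0=1+(dL+1)/(2\eps)$, and fix an integer
\[
  R>\max\{2,\ r_0(dr_0+L)/\kappa\}.
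\]
Take a graph with both properties that is large enough to contain $L/2$ edges at pairwise distance greater than $R$. Delete these edges to obtain $G$. Their $L$ endpoints are the ports. By the choice of edges and the girth bound, any two ports are at distance at least $R$ in $G$. This gives (A).

In $G$, every set of at most $v/2$ vertices satisfies
\begin{equation}\label{eq:expand}
  \partial Q\ge\kappa|Q|-L .
\end{equation}
If such a set is nonempty and contains no port, then $\partial Q\ge d$. For $|Q|\ge R$, this follows from \eqref{eq:expand}. For $|Q|<R$, the set induces a forest, so $\partial Q\ge d|Q|-2(|Q|-1)\ge d$.

Consider a partition into $r\ge2$ parts, with $X$ edges between different parts. All but at most $L+1$ parts have no port and at most $v/2$ vertices. Hence $X\ge\frac d2(r-L-1)$, which implies (B) when $r\ge r_0$. So assume that $r<r_0$. We may also assume that $X\le dr_0$, since (B) is otherwise immediate.

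Let $W$ be the union of all parts except a largest one. By \eqref{eq:expand}, we have $|W|\le r_0(dr_0+L)/\kappa<R$. Thus $W$ induces a forest, and each of its trees contains at most one port. Root each tree at its port if it has one, and arbitrarily otherwise.

In each of the $r-1$ parts contained in $W$, choose a vertex of maximal depth. At least $d-1$ of its edges lead to its children or out of $W$. All of these edges leave its part, and no edge is counted for two chosen vertices. Therefore
\[
  X\ge(d-1)(r-1)\ge\tfrac d2(r-1)+\tfrac12 .
\]
This proves (B). The case $r=2$ shows that $G$ is connected. \qed

\end{document}
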